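# Imputing a String from Predicted Distances: A Sharp Threshold for One Tuple and Inapproximability for Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance likelihood maximization, proposed by Song and Sun, predicts how far a missing value lies from some complete values and then selects a candidate that fits the predictions. For a string attribute, the right value may be absent from every candidate list. We therefore ask whether the string can be *constructed* from the predicted distances, when all strings over a fixed alphabet of $q\ge2$ letters are allowed. Under the normalized edit distance, we prove the following. (1) With one complete tuple, the problem has a sharp threshold at $\tau_q=2(q-1)/(3q-1)$. The optimal imputation takes polynomial time for predictions up to $\tau_q$, and is NP-hard for predictions in any open subinterval of $(\tau_q,2/3)$. (2) With two complete tuples of total length $n$, it is NP-hard to meet the predictions within $n^{-\epsilon}$ for any fixed $\epsilon>0$, even if they can be met exactly. The first result rests on a basic fact about edit distance that appears to be new: finding the string of the same length farthest from *one* given string is NP-hard, even for binary strings.

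**KEYWORDS:** Data Imputation; Edit Distance; Farthest String; NP-hardness

## 1 INTRODUCTION

Song and Sun [16] impute numerical and textual attributes in one framework. Regression models predict the distances from an incomplete tuple to the complete ones, and an imputation is scored by its likelihood with respect to $\kappa$ complete tuples. They prove that maximizing this likelihood is NP-hard when $\kappa$ is part of the input, by a reduction with many tuples and many attributes.

Their formulation allows the whole domain of an attribute as candidates, while their algorithm scans a list. For a single missing number, a list is unnecessary, since a number at a given distance from another is found by addition. We ask whether a single missing string can likewise be computed from one or two predicted distances.

### 1.1 Challenges

Two obstacles separate this question from familiar string problems.

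(1) A predicted distance is both an upper and a lower bound. Upper bounds on the edit distances to a fixed number of strings can be met in polynomial time, by intersecting nondeterministic automata. A lower bound must hold for all alignments at once.

(2) Hardness proofs for string selection usually give each constraint its own string. With one complete tuple, nothing else is available to force the format of the imputation.

**Example 1.** *Let the complete value be the binary string $a=0101$, and let the predicted normalized distance (Formula 3) be $6/11$. This requires a string of length 4 at edit distance 3 from $a$. The complement $1010$ is only at distance 2, as are $0000$ and $1111$. The string $1110$ meets the prediction.*

### 1.2 Proposal

We study $\Phi(a,N)$, the largest edit distance between a string $a$ and a string of length $N$. This function determines which predictions can be met. We show that the different *shifts* of one string can play the role usually played by different strings, since a far string must resist all of them simultaneously.

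### 1.3 Contribution

All results hold for every fixed alphabet size $q\ge2$, with all strings as candidates and the distance models given as input.

(1) We establish the threshold $\tau_q$ for one complete tuple (Theorem 2) in Section 3.1. It equals $2/5$ for binary strings and $6/11$ for DNA.

(2) We prove that computing $\Phi(a,|a|)$ is NP-hard, even with additive error $|a|^{1/5}/2$ (Theorem 3), in Section 3.2.

(3) We prove that approximate imputation is easy for one tuple but NP-hard for two (Theorem 7) in Section 4. The same reduction rules out additive error $|a|^{1-\epsilon}$ for $\Phi(a,N)$ when $N$ is part of the input, unless P = NP.

The study is theoretical, and the proofs are given in Appendix A.

## 2 LIKELIHOOD ON STRING DISTANCES

In this section, we fix the notation and specialize the distance likelihood to one missing string.

### 2.1 String Distances

Let $\Sigma=\{0,\dots,q-1\}$, and let $\beta=01\cdots(q-1)$ be the *block* listing all letters. We write $\mathrm{ed}$ for the unit-cost edit distance, $\mathrm{lcs}$ for the length of a longest common subsequence, and $s^+=\max(s,0)$. Every pair of strings satisfies

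$$\mathrm{ed}(x,y)\ge\max(|x|,|y|)-\mathrm{lcs}(x,y).\tag{1}$$

If the shorter string can be placed on increasing positions of the longer one with $k$ matching letters, then

$$\mathrm{ed}(x,y)\le\max(|x|,|y|)-k.\tag{2}$$

Edit distance is subadditive under concatenation. Moreover, for any factorization of $x$, an optimal alignment gives a factorization of $y$ for which equality holds.

The normalized distance of Li and Liu [12], adopted in [16], is

$$\Delta(x,a)=\frac{2\,\mathrm{ed}(x,a)}{|x|+|a|+\mathrm{ed}(x,a)}=\frac{2\lambda}{1+\lambda},\qquad\text{where }\lambda=\lambda(x,a)=\frac{\mathrm{ed}(x,a)}{|x|+|a|}.\tag{3}$$

For nonempty $a$, a subsequence $x$ of $a$ has $\Delta(x,a)=1-|x|/|a|$. Any $x$ longer than $a$ has $\Delta(x,a)\ge1-|a|/|x|$.

**Lemma 1.** *The edit distances from $a$ to the strings of length $N$ are exactly the integers from $\big|N-|a|\big|$ to $\Phi(a,N)$.*

### 2.2 Problem Statement

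Suppose that one string $x$ is missing, and that $\kappa$ complete tuples have nonempty values $a_1,\dots,a_\kappa$ on this attribute. With the linear Gaussian models of [16], the log likelihood contributed by tuple $i$ is a concave quadratic in the only unknown distance, $\Delta(x,a_i)$. Completing the square gives

$$\mathcal L(x)=\text{const}-\sum_{i=1}^{\kappa}\frac{(\Delta(x,a_i)-\theta_i)^2}{2\sigma_i^2}.$$

We call $\theta_i$ the *predicted distance*. Every choice of predictions already occurs with a one-attribute schema and constant models.

**Problem 1.** *Given $a_i$ and rational $\theta_i,\sigma_i^2$, the string imputation problem is to find $x\in\Sigma^*$ maximizing $\mathcal L(x)$.*

**Problem 2.** *Given $a_i$ and rational $\theta_i$, the distance checking problem is to decide whether some $x\in\Sigma^*$ has $\Delta(x,a_i)=\theta_i$ for all $i$.*

Solving Problem 1 also solves Problem 2. Both are trivial if the candidates are explicitly listed, so our results complement the hardness theorem of [16] for listed candidates.

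## 3 IMPUTATION FROM ONE TUPLE

In this section, $\kappa=1$. The complete value is $a$, its length is $n$, and the prediction is $\theta$.

### 3.1 The Threshold

**Theorem 2.** *Fix $q\ge2$ and let $\tau_q=2(q-1)/(3q-1)$.*

*(1) For $\theta\le\tau_q$, string imputation from one tuple is solvable in polynomial time.*

*(2) For every fixed nonempty open interval $I\subseteq(\tau_q,2/3)$, distance checking with one tuple and $\theta\in I$ is NP-complete.*

Below the threshold, repeating the rarest letter of $a$ always gives a string that is far enough. Above it, the denominator of $\theta$ can force $|x|=n$, and the prediction then tests the value of $\Phi(a,n)$.

**Example 2** (Example 1 continued). *The prediction $1/3$ is below $\tau_2=2/5$. It corresponds to $\lambda=1/5$ and is met by appending any two letters to $a$, whatever the four letters of $a$ are. The prediction $6/11$ is above the threshold.*

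### 3.2 The Farthest String

**Theorem 3.** *Fix $q\ge2$. Given $a\in\Sigma^n$ and an integer $d$, it is NP-hard to distinguish $\Phi(a,n)\ge d$ from $\Phi(a,n)<d-n^{1/5}$.*

We reduce from the following problem. Given $e_1,\dots,e_r\in\{0,\dots,2r-2\}$ with sum $r(r-1)$, decide whether two permutations $u,v$ of $\{0,\dots,r-1\}$ satisfy $u_i+v_i=e_i$ for all $i$. Up to shifting and negating the numbers, this is restricted numerical three-dimensional matching. Yu, Hoogeveen and Lenstra [17] proved it NP-complete.

*3.2.1 Construction.* Take an integer $C\ge12q$ and set

$$M=Cr,\qquad L=600M^2,\qquad \Lambda=qL,\qquad D=M\Lambda.$$

Let $\beta_{c\to c'}$ be $\beta$ with the letter $c$ overwritten by $c'$. A *gadget* consists of a left ramp, a plateau and a right ramp.

| Gadget | Left ramp | Plateau | Right ramp | Length of each ramp |
|---|---|---|---|---|
| filler | $\beta_{1\to2}^{2ML}$ | empty | $\beta_{0\to2}^{2ML}$ | $2D$ |
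| opener | $\beta_{1\to0}^{ML}$ | empty | $\beta_{0\to1}^{ML}$ | $D$ |
| item of size $h$ | $\beta_{1\to0}^{L}$ | $\beta^{(2M+h)L}$ | $\beta_{0\to1}^{L}$ | $\Lambda$ |

There are $q-2$ fillers, one opener and $M$ items. The items form $C$ *copies* of the instance, where copy $j\in\{0,\dots,C-1\}$ has sizes $e_i+2jr$ for $i=1,\dots,r$. A *spacer* is $\beta^{8qML}$, of length $8qD$.

Let $w_1$ list the fillers and the opener, each preceded by a spacer. Let $w_2$ list the items, each preceded by a spacer, followed by a last spacer extended by $\beta^H$. For parameters $H\ge0$ and $J\ge3D$, define

$$a=0^J\,w_1\,w_2\,1^J.$$

We call $0^J$ and $1^J$ the *pads*. Let $B_1,B_2$ count the unmodified blocks in $w_1,w_2$, and let $B=B_1+B_2$. The *score* of $x\in\Sigma^n$ is $g(x)=n-\mathrm{ed}(x,a)$.

*3.2.2 Analysis.* Left ramps lack the letter 1 and right ramps lack the letter 0. A string of low score should therefore switch from 1 to 0 inside each gadget. Shifting the alignment by $\delta$ costs $|\delta|$, and gains matches when these switches run into ramps. The gain stays within the cost if the item ramps are reached one after another, in both directions. The two orders of arrival are the two permutations.

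**Lemma 4.** *If the permutations exist, some $x\in\Sigma^n$ has $g(x)\le B+M+3q$.*

Conversely, a string could switch several times in a plateau and imitate a fractional solution. The periodic background penalizes this. A *rise* of a string $y$ is an interval of positions $[t,t']$ with $t'-t\ge q$ and $y_t<y_{t'}$. Each rise yields an extra match against repetitions of $\beta$, whichever way the alignment drifts.

**Lemma 5.** *Let $k\ge1$ and $W=4q(k+1)$. Suppose that $|y|\ge qT+W$, and that $y$ has $k$ rises inside $[W,qT-W]$, pairwise at least $2q$ apart. Then $y$ has prefixes $y^-,y^+$ with $qT-W\le|y^-|\le qT\le|y^+|\le qT+W$ and*

$$\mathrm{ed}(y^\pm,\beta^T)\le\max(|y^\pm|,qT)-T-k.$$

The fillers and the opener pay for this drift. A low score then leaves some copy without extra rises, and the permutations can be read from that copy.

**Lemma 6.** *If some $x\in\Sigma^n$ has $g(x)<B+M+C-8q$, the permutations exist.*

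## 4 APPROXIMATION WITH TWO TUPLES

Theorem 2 concerns the exact optimum. A single prediction in $[0,1]$ can always be met within $1/(2|a|)$ by a prefix of $a$. In this section, we show that a second tuple removes this possibility.

### 4.1 Hardness of Approximation

**Theorem 7.** *Fix $q\ge2$ and $\epsilon>0$. Given strings $a_1,a_2$ of total length $n$ and predictions $\theta_1,\theta_2$, it is NP-hard to distinguish two cases:*

*(1) some $x$ has $\Delta(x,a_i)=\theta_i$ for $i=1,2$;*

*(2) every $x$ has $|\Delta(x,a_i)-\theta_i|>n^{-\epsilon}$ for some $i$.*

*The same holds for the unnormalized edit distance with error $n^{1-\epsilon}$, with $a_2$ the empty string.*

A single unnormalized distance $d$ is met by appending $d$ letters. Two is thus the smallest number of edit spheres whose intersection is hard to test.

### 4.2 Construction

A circulant graph on $\mathbb Z_{p/2}$, with $p$ even, is given by a symmetric set $F$ of nonzero residues. Distinct vertices are adjacent when their difference is outside $F$. Computing its clique number $\omega$ is NP-hard, with the graph given explicitly [4].

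Define a $p$-periodic pattern $\pi:\mathbb Z\to\{0,1,*\}$ by $\pi_0=1$, $\pi_i=0$ for odd $i$, $\pi_{2f}=0$ for $f\in F$, and $\pi_i=*$ on the remaining residues. Let $Z_c$ list the letters other than $c$. Define the *arches* $A_*=\beta$ and $A_c=Z_cZ_c\,c$ for $c\in\{0,1\}$. For $R\ge1$, put

$$N=Rp^2(p+1),\qquad \ell=N-Rp,\qquad a=A_{\pi_1}A_{\pi_2}\cdots A_{\pi_\ell}.$$

Then $N\le|a|\le2qN$, and the farthest distance encodes the clique number exactly.

**Proposition 8.** $\Phi(a,N)=|a|-N+R\omega.$

## 5 RELATED WORK

We know of no earlier hardness result for Problem 2 with a fixed number of tuples, or for the farthest string from a single string. The closest studies fall into three groups.

*String Selection.* Farthest string is NP-hard under Hamming distance [11], with tight conditional lower bounds in [1]. Median and center strings are NP-hard under edit distance [5, 14]. These results need an unbounded number of input strings, and the problems are polynomial when that number is fixed. Theorem 3 uses one string. Bilardi and Schimd [2] compute the average edit distance from one string in exponential time, whereas we study the maximum.

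*Recovery from Distances.* Ruth and Lladser [15], Hu et al. [7] and the recent work [18] design reference strings whose distances identify an unknown string. There, the references are chosen and the distances are known to be consistent. In imputation, neither holds. Our proof of Lemma 4 cuts an alignment along runs, as is done for two runs in [15].

*Absent Subsequences.* A shortest string that is not a subsequence of one given string can be found efficiently [10], using the arches of Hébrard [6]. The problem becomes NP-hard for many strings [13]. It is also hard for one string when occurrences must lie in bounded ranges, which Kosche et al. [9] prove by encoding words with wildcards. Section 4 likewise uses arches and wildcards, but has no range restriction. Its lower bound uses the threshold form of the lcs recurrence [8], which is related to the particle dynamics of Bukh and Cox [3] for periodic words.

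## 6 CONCLUSIONS

Turning predicted distances into an unrestricted string is hard with only one missing value and one or two complete tuples. For one tuple, exact imputation changes from polynomial to NP-hard at $\tau_q$. For two tuples, inverse-polynomial accuracy is NP-hard. The hard instances are long, artificial strings with large predicted distances. We leave open the complexity of constant accuracy with two tuples, and of one-tuple predictions above $2/3$.

## A PROOFS

### A.1 Proof of Lemma 1

The length difference is a lower bound, attained by a prefix or an extension of $a$. Change that string into a farthest one by substituting one letter at a time. Each step changes the distance by at most 1, so every intermediate value occurs. ∎

### A.2 Proof of Theorem 2

(1) The distance $\tau_q$ corresponds to $\lambda_q=(q-1)/(2q)$. Let $c$ be a letter of $\Sigma$ that is rarest in $a$. By Formula 1,

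$$\mathrm{ed}(c^N,a)\ge\max(N,n)-n/q\ge(1-1/q)\max(N,n)\ge\lambda_q(N+n).$$

Hence every integer pair $(N,d)$ with $|N-n|\le d\le\lambda_q(N+n)$ is attained. A witness is found by the substitutions of Section A.1, moving towards $c^N$. These pairs have $N<3n$, and they describe all strings with $\Delta\le\tau_q$.

Suppose $n\ge3q$. Choose $N$ with $|N-n|\le q$ and $2q\mid N+n$. Then $\lambda_q(N+n)$ is an integer and is at least $(2n-q)/4\ge q$. So $\tau_q$ itself is attained, and no larger distance can be optimal for $\theta\le\tau_q$. It suffices to pick the best of the $O(n^2)$ pairs.

If $n<3q$, we try all strings of length at most $3n$. This suffices because $\Delta(aaa,a)=2/3$ and every longer string is farther.

(2) A witness has $\Delta<2/3$ and hence $|x|<3n$, so the problem is in NP.

Fix a rational $\lambda^*$ with $2\lambda^*/(1+\lambda^*)\in I$. Then $\mu=1-2\lambda^*$ lies in $(0,1/q)$. Use the construction of Section 3.2 with $C=12q$. Let $n_0$ be the length of $w_1w_2$ when $H=0$, which is even. For a constant $K$, let $n$ be the power of two in $[Kn_0,2Kn_0)$. Choose an even $H$ with $|H-\mu n|\le1$, and set $J=(n-n_0-qH)/2$, so that $|a|=n$.

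Let $d$ be the odd one of $n-B-M-3q$ and $n-B-M-3q-1$. Since $B=H+O(n_0)$, we have $d/(2n)=\lambda^*+O(1/K)$. For large $K$, both $J\ge3D$ and $\theta=2d/(2n+d)\in I$ hold.

Now $\Delta(x,a)=\theta$ means $\lambda(x,a)=d/(2n)$, a fraction in lowest terms. Thus $2n$ divides $|x|+n<4n$, which forces $|x|=n$ and $\mathrm{ed}(x,a)=d$. By Lemma 1, such an $x$ exists exactly when $\Phi(a,n)\ge d$. If the permutations exist, Lemma 4 gives this inequality. Otherwise, Lemma 6 gives $\Phi(a,n)\le n-B-M-4q<d$. ∎

### A.3 Proof of Theorem 3

Take $H=0$, $J=3D$ and $d=n-B-M-3q$. By Lemmas 4 and 6, we have $\Phi(a,n)\ge d$ if the permutations exist, and $\Phi(a,n)\le d-(C-11q)$ otherwise.

Choose $C=\max(r,r_0)^5$ for a constant $r_0$. Then $n=O(M^4)=O(C^{24/5})$, which is polynomial in $r$. For large $r_0$, we get $C-11q>n^{1/5}$. ∎

### A.4 Proof of Lemma 4

Let $x\in\{0,1\}^n$ start with 1, switch to 0 once in each gadget, and switch back in the middle of each spacer between two gadgets. In a filler or the opener, it switches between the ramps. In item $i$ of copy $j$, it switches $D+(jr+u_i)\Lambda$ letters after the left ramp, and hence $D+(jr+v_i)\Lambda$ letters before the right ramp. Then $x$ and $a$ disagree at every position of the ramps and pads.

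An optimal alignment cuts $a$ into one piece for each run of $x$. Resize each run to the length of its piece, obtaining $x'\in\{0,1\}^n$. Let $\alpha,\alpha'\ge0$ be the largest distances by which a switch moves left and right.

The displacement starts and ends at 0 and reaches both $-\alpha$ and $\alpha'$. So the runs that grow do so by at least $\alpha+\alpha'$ in total. Applying Formula 1 to each run gives

$$g(x)\le\#\{t:x'_t=a_t\}-\alpha-\alpha'.\tag{4}$$

An unmodified block has at most one agreement with $x'$, or two if $x'$ reads $01$ at its start. The factor $01$ occurs at most $M+q-2$ times in $x'$. These blocks therefore contribute at most $B+M+q$.

Every other agreement is a letter 0 or 1 of a ramp or pad, lying within $\alpha$ positions before a switch of $x$ or within $\alpha'$ positions after one. We claim that at most $\alpha+q$ such letters are of the first kind.

Suppose $\alpha\le4qD$. A switch in a spacer reaches no ramp or pad, and a switch in a gadget reaches only its own left ramp. Each filler contributes at most $\alpha/q+1$. The left ramps of the opener and the items lie at distances $(0,D]$ and $(D+k\Lambda,D+(k+1)\Lambda]$ from their switches, with each $k\in\{0,\dots,M-1\}$ used once. Their reached parts have total length at most $\alpha$, and at most one of these ramps is reached partially. They contribute at most $2(\alpha/q+1)$. The total is at most $\alpha+q$.

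Suppose $\alpha>4qD$. All ramps together have length at most $4qD$, and at most $(\alpha-8qD)^+$ pad letters are reached. The total is at most $\alpha$.

Symmetrically, at most $\alpha'+q$ letters are of the second kind. Formula 4 gives $g(x)\le B+M+3q$. ∎

### A.5 Proof of Lemma 5

By Formula 2, it suffices to find placements with $T+k$ matches. We choose disjoint *windows* of $y$, one for each rise, and give each window one block with two matches. Each *stretch* before or between the windows receives at least as many matches as blocks.

*The prefix $y^+$.* Subdividing a rise into steps with lengths in $[q,2q)$ gives a rise $[t,t']$ with $t'-t<2q$. Let $c<c'$ be its end letters. Its window is $[t-c,\,t'+q-1-c']$, of length less than $3q$. We place $\beta$ in it with $c$ on $t$ and $c'$ on $t'$. The windows are disjoint because the rises are $2q$ apart.

A stretch $z$ receives $T_z=\max(0,\lfloor(|z|-q+1)/q\rfloor)$ blocks. If $T_z\ge1$, place $\beta^{T_z}$ contiguously at each of the offsets $0,\dots,q-1$. Each of the positions $q,\dots,qT_z$ of $z$ is matched exactly once. So some offset has at least $\lceil(qT_z-q+1)/q\rceil=T_z$ matches.

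Up to the end of the last window, at most $4qk$ letters are unused. That window ends before position $qT$, so $T'\ge1$ blocks remain. We place them on the next $qT'+q-1$ letters in the same way. The resulting prefix has length between $qT$ and $qT+W$.

*The prefix $y^-$.* Every rise contains adjacent letters $c<c'$. They form its window, and both are matched inside one block.

A stretch $z$ is placed contiguously, starting at offset $j\in\{0,\dots,q-1\}$ of a fresh block. It occupies $\lceil(|z|+j)/q\rceil$ blocks. Summed over $j$, there are $|z|+q-1$ blocks and $|z|$ matches. So some $j$ gives at least as many matches as blocks.

Up to the last window, at most $3qk$ positions of the occupied blocks are unused. That window ends by position $qT-W$, so $T'\ge1$ blocks remain. The next $qT'-q+1$ letters occupy exactly $T'$ blocks for every $j$, and we treat them as a last stretch. The resulting prefix has length between $qT-W$ and $qT$. ∎

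### A.6 Proof of Lemma 6

Fix $x$ with $g(x)<B+M+C-8q$.

*Step 1: Shifted alignments.* Each spacer, plateau or ramp is a *segment* $\gamma^l$, where $\gamma$ is a possibly modified block. The extended last spacer counts as one segment, so there are at most $4M+3q$ segments. If a segment occupies the positions $P$ of $a$, its *weight at shift $\delta$* is

$$\sum_{t\in P+\delta}(\text{number of occurrences of }x_t\text{ in }\gamma).$$

An unmodified segment always has weight $ql$.

Compare $a_s$ with $x_{s+\delta+j}$ for $s\in P$ and $j=0,\dots,q-1$. Every position of $P+\delta$, except the first $q-1$, meets a full period of $\gamma$. Since no letter occurs more than twice in $\gamma$,

$$\text{average number of matches over }j\ \ge\ \text{weight}/q-2.\tag{5}$$

Aligning $w_1w_2$ at a shift $\delta'$ with $|\delta'|\le J$ costs at most $2J+|\delta'|$ on the pads. Thus $g(x)$ is at least the number of matches in $w_1w_2$ minus $|\delta'|$.

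Let $\Omega(\delta)$ be the total weight of all ramps. For $|\delta|\le2D$, Formula 5 gives $g(x)\ge B+\Omega(\delta)/q-|\delta|-8M-7q$. Using $g(x)<B+2M$ and $7q\le M$, we obtain

$$\Omega(\delta)\le q|\delta|+E,\qquad E=11qM.\tag{6}$$

Call a ramp position *good* if $x$ has 1 there in a left ramp, or 0 in a right ramp. By Formula 6 at $\delta=0$, at most $E$ ramp positions are not good.

Let $0\le\delta\le2D$. The shifted left ramp of a filler covers $\delta$ positions of its right ramp, and each good one has weight 1. For $\delta\le D$, the same holds for the opener with weight 2.

At $\delta=D$, these left ramps have total weight at least $qD-2E$. So the opener's right ramp has weight at most $3E$ at this shift. Hence $x$ has 0 on all but $3E$ of the $D$ positions following the opener. For $D\le\delta\le2D$, the opener's shifted left ramp lies within its right ramp and these $D$ positions.

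The ramps of $w_1$ therefore have weight at least $(q-2)\delta+2\min(\delta,D)-8E$ for all $0\le\delta\le2D$. Negative shifts are symmetric. Subtracting from Formula 6,

$$\text{total weight of the item ramps}\ \le\ 2(|\delta|-D)^++9E\qquad(|\delta|\le2D).\tag{7}$$

*Step 2: Some copy is clean.* Call an item *clean* if $x$ has no rise within the closed interval from the last good position of its left ramp to the first good position of its right ramp. Suppose that every copy has an unclean item, and choose one such rise in each copy.

There are $M-1$ further rises, each from the last good position of an item to the first good position of the next. These $k=M-1+C$ rises are pairwise at least $\Lambda-E-1\ge2q$ apart. Also $W=4q(k+1)\le8qM\le\Lambda-q$.

In each gadget of $w_1$, the left ramp at shift $\Lambda$ and the right ramp at shift $-\Lambda$ both cover the $2\Lambda$ positions around the junction. Any letter there has combined weight at least 1 in a filler and exactly 2 in the opener. So the ramps of $w_1$ have weight at least $q\Lambda$ at one of the shifts $\pm\Lambda$. By Formula 5, there is a shift $\delta$ with $\big||\delta|-\Lambda\big|\le q$ at which $w_1$ has at least $B_1+|\delta|-7q$ matches.

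Let $y$ be the suffix of $x$ after position $J+\delta+|w_1|$, and let $T=|w_2|/q$. Lemma 5 applies, since $w_2$ starts and ends with a spacer and $J\ge3D$. Take $y'=y^-$ if $\delta>0$, and $y'=y^+$ if $\delta<0$. As $w_2$ differs from $\beta^T$ in $T-B_2$ letters,

$$\mathrm{ed}(y',w_2)\le\max(|y'|,|w_2|)-B_2-k.$$

We have cut $x$ into four pieces facing $0^J,w_1,w_2,1^J$. The first length difference is $\delta$ and the second is 0. Since $W\le|\delta|$, the last two are zero or opposite in sign to $\delta$, and they sum to $-\delta$. The larger lengths of the four pairs thus sum to $n+|\delta|$. Subadditivity gives

$$g(x)\ge B+k-7q\ge B+M+C-8q,$$

a contradiction. Hence all items of some copy $j$ are clean. Put $m=jr$.

*Step 3: The earlier copies have almost full weight.* For an item $i$ of size $h_i$, measure positions in units of $\Lambda$, with the origin $D$ letters after its left ramp. Its plateau is then $[-M,M+h_i]$. Below, $s$ is always a multiple of $1/\Lambda$.

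Let $f_i(s)$ be the weight of the left ramp at shift $D+s\Lambda$, divided by $2\Lambda$. This ramp then covers $[s-1,s]$. Let $\bar f_i(s)$ be the weight of the right ramp at shift $-D-s\Lambda$, divided by $2\Lambda$. This ramp then covers $[h_i-s,h_i-s+1]$. Both values lie in $[0,1]$. Every letter occurs twice in $\beta_{1\to0}\beta_{0\to1}$, so

$$\bar f_i(s)=1-f_i(h_i+1-s).$$

With $\eta=50M/L\ge9E/(2\Lambda)$, Formula 7 gives

$$\sum_i f_i(s)\le s^++\eta,\qquad\sum_i\bar f_i(s)\le s^++\eta\qquad(|s|\le M).\tag{8}$$

Let $\mathcal I$ be the set of the $m$ items in copies $0,\dots,j-1$. We claim that

$$\sum_{i\in\mathcal I}f_i(s)\ge m-4M\eta,\qquad\sum_{i\in\mathcal I}\bar f_i(s)\ge m-4M\eta\qquad(m\le s\le M).\tag{9}$$

This is trivial for $m=0$. Otherwise, the sizes in $\mathcal I$ lie in $[0,2m-2]$ and sum to $m(m-1)$. Sum both parts of Formula 8 over the integers $-M\le s\le m-1$, keeping only the items in $\mathcal I$:

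$$\sum_{i\in\mathcal I}\Bigg(\sum_{s=-M}^{m-1}f_i(s)+\sum_{s=h_i+2-m}^{h_i+1+M}\big(1-f_i(s)\big)\Bigg)\le m(m-1)+4M\eta.$$

The two inner ranges share $2m-2-h_i$ integers. Each shared integer contributes 1, for a total of $m(m-1)$. The remaining terms are nonnegative and sum to at most $4M\eta$. They include $1-f_i(s)$ and $f_i(h_i+1-s)=1-\bar f_i(s)$ for all integers $s\in[m,M]$. This proves Formula 9 for integer $s$.

For other $s$, the covered interval lies in the union of those for $\lfloor s\rfloor$ and $\lceil s\rceil$. Hence $1-f_i(s)\le(1-f_i(\lfloor s\rfloor))+(1-f_i(\lceil s\rceil))$, and likewise for $\bar f_i$. Formula 9 follows.

*Step 4: Reading the permutations.* Index the items of copy $j$ by $i=1,\dots,r$, so that $h_i=e_i+2m$. In item $i$, let $t$ be the last good position of the left ramp, and let $t^*$ be the first later position where $x$ has 0. Since the item is clean, $x$ equals 1 on $[t+q,t^*)$ and equals 0 from $t^*+q$ to the end of the plateau.

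Let $m+\hat u_i$ be the coordinate of the cut just before $t^*$, and let $\hat v_i=e_i-\hat u_i$. Write $\langle z\rangle=\min(1,z^+)$. For $0\le s\le r$, the intervals defining $f_i(m+s)$ and $\bar f_i(m+s)$ lie in the plateau, at least $\Lambda$ letters from its left end. Counting zeros in the first and ones in the second gives

$$f_i(m+s)\ge\langle s-\hat u_i\rangle-1/L,\qquad\bar f_i(m+s)\ge\langle s-\hat v_i\rangle.$$

Put $\eta'=5M\eta+r/L\le251/600<1/2$. Formulas 8 and 9 imply

$$\sum_{i=1}^r\langle s-\hat u_i\rangle\le s+\eta',\qquad\sum_{i=1}^r\langle s-\hat v_i\rangle\le s+\eta'\qquad(0\le s\le r).$$

Taking $s=0$ shows that $\hat u_i>-1$. Let $u_i\in\{0,\dots,r-1\}$ be the rank of $\hat u_i$ in increasing order, with ties broken arbitrarily. If $\hat u_i\le r-1$, then at $s=\hat u_i+1$ at least $u_i+1$ terms equal 1, so $\hat u_i\ge u_i-\eta'$. This inequality is immediate if $\hat u_i>r-1$. Likewise, the ranks $v_i$ satisfy $\hat v_i\ge v_i-\eta'$.

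Therefore $e_i>u_i+v_i-1$, and by integrality $e_i\ge u_i+v_i$. Both sides sum to $r(r-1)$, so equality holds for every $i$. ∎

### A.7 Proof of Theorem 7

We decide whether $\omega\ge k$, where $1\le k\le p/2$. Take $a$ and $N$ from Section 4.2, and put $d=|a|-N+Rk\le|a|$. Define

$$a_1=a,\qquad a_2=\beta^{12q|a|},\qquad\theta_1=\frac{2d}{N+|a|+d},\qquad\theta_2=1-\frac{N}{|a_2|}.$$

Every $x$ with $|x|\le12q|a|$ is a subsequence of $a_2$, so $\Delta(x,a_2)=1-|x|/|a_2|$.

If $\omega\ge k$, Lemma 1 and Proposition 8 give an $x$ with $|x|=N$ and $\mathrm{ed}(x,a)=d$. It meets both predictions.

If $\omega<k$, then $\Phi(a,N)\le d-R$. We distinguish three cases for $x$.

(1) Suppose $|x|>12q|a|$. Then $\Delta(x,a)>1-1/(12q)$, while $1-\theta_1\ge N/(3|a|)\ge1/(6q)$. The first error exceeds $1/(12q)$.

(2) Otherwise, suppose $\big||x|-N\big|\ge R/4$. The second error is at least $R/(48q^2|a|)$.

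(3) Otherwise, $x$ is within $R/4$ edits of a string of length $N$, so $\mathrm{ed}(x,a)\le d-3R/4$. Hence

$$\lambda(x,a)\le\frac{d-3R/4}{N+|a|-R/4}\le\frac{d-R/2}{N+|a|}.$$

The map $\lambda\mapsto2\lambda/(1+\lambda)$ has slope at least $1/2$ on $[0,1]$. So the first error is at least $R/(8|a|)$.

In every case, some error is at least $R/(48q^2|a|)\ge1/(96q^3p^2(p+1))$. This bound does not depend on $R$, while $n\ge R$. Taking $R$ to be a sufficiently large fixed power of $p$ makes it exceed $n^{-\epsilon}$.

For the unnormalized distance, let $a_2$ be empty and let the predictions be $d$ and $N$. Both are met if $\omega\ge k$. If $\omega<k$, then either $\big||x|-N\big|\ge R/4$ or $\mathrm{ed}(x,a)\le d-3R/4$. Since $n\le2qp^2(p+1)R$, a large fixed power $R$ of $p$ gives $R/4>n^{1-\epsilon}$. By Proposition 8, approximating $\Phi(a,N)$ within this error would also determine $\omega$. ∎

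### A.8 Proof of Proposition 8

Say that shifts $s,s'$ *conflict* if $\{\pi_{t-s},\pi_{t-s'}\}=\{0,1\}$ for some $t$. This happens exactly when $s-s'$ is odd or lies in $2F$ modulo $p$. So the largest conflict-free set of residues modulo $p$ has size $\omega$.

*Upper bound.* Let $x\in\Sigma^N$. We make $x$ a subsequence of $a$ with at most $R\omega$ substitutions, and then apply Formula 2.

We embed from left to right, starting at offset 0. At offset $s$, the letter $x_t$ goes into arch $t-s$, which contains every letter. If $\pi_{t-s}=c\ne*$ and $x_t\ne c$, then both $x_t$ and $x_{t+1}$ fit into this arch, and we may advance to offset $s+1$.

Cut $x$ into $R$ parts, each consisting of $p^2$ windows of $p+1$ letters. Call $s$ *blocked* in a window if none of its first $p$ positions allows an advance from $s$. In that case, one substitution allows it. Offsets blocked in the same window do not conflict, since their patterns agree with $x$ over a full period. So at most $\omega$ of any $p$ consecutive offsets are blocked there.

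Consider a part entered at offset $s$, with its windows numbered from 0. For $0\le i\le p^2-p$, schedule $i$ advances from offset $s+j$ in window $i+j$, for $j=0,\dots,p-1$. Different schedules use different pairs of a window and an offset. Some schedule therefore meets at most $p^2\omega/(p^2-p+1)<\omega+1$ blocked pairs, where we use $\omega\le p$.

Each part thus raises the offset by $p$ with at most $\omega$ substitutions. The last letter lands in arch $N-Rp=\ell$, as required.

*Lower bound.* Take $\omega$ conflict-free even residues. Let $s_0<\dots<s_{k-1}$ be the $k=R\omega$ integers in $[0,Rp)$ with these residues. Choose $x\in\{0,1\}^N$ with $x_t=\pi_{t-s_j}$ whenever $\pi_{t-s_j}\ne*$.

Let $Q_j(t)$ be the position where the leftmost embedding of $x_{s_j+1}\cdots x_t$ in $a$ ends. Set it to 0 if $t\le s_j$, and to $\infty$ if there is no embedding.

The letter $c$ occurs in $A_c$ only at the end. The arch $A_*$ has 0 only at its start, and is followed by $A_0$. By induction, for $1\le t-s_j\le\ell$, the position $Q_j(t)$ lies in arch $t-s_j$, and at its end unless that arch is $A_*$. Since $\pi_\ell=1$, we have $Q_j(t)=\infty$ for $t-s_j>\ell$. As $s_j-s_{j-1}\ge2$, it follows that $Q_{j-1}(t-1)\ge Q_j(t)$.

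We claim that for $0\le j<k$, any embedding of $x_1\cdots x_t$ with at most $j$ letters dropped ends at or after $Q_j(t)$. We use induction on $t$, the case $t\le s_j$ being trivial. If $x_t$ is dropped, the embedding ends at or after $Q_{j-1}(t-1)\ge Q_j(t)$. If $x_t$ is kept, it is placed after $Q_j(t-1)$, and hence at or after $Q_j(t)$.

Finally, $N-s_{k-1}>\ell$ gives $Q_{k-1}(N)=\infty$. Thus $\mathrm{lcs}(x,a)\le N-k$, and Formula 1 gives $\mathrm{ed}(x,a)\ge|a|-N+R\omega$. ∎
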